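# Clustering versus density estimation with Gaussian mixtures: the least classification entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive density estimation by Gaussian mixtures has been proposed as a justification of model-based clustering. We determine how well separated the components of a spherical Gaussian mixture can be when it lies within Hellinger distance $\varepsilon$ of a density of a given exact regularity. With $J$ distinct variances in dimension $d$, the least classification entropy is $\frac d2\ln_{2J}(1/\varepsilon)+c_d+o(1)$, where $\ln_k$ is the $k$-fold iterated logarithm. In dimensions 1, 8 and 24 the constant is given by the optimal sphere packing. With one variance, the best success probability of the MAP rule tends to zero, and we find its exact asymptotics in every dimension. With free variances, the least entropy never exceeds $d/2+1$, and this bound is sharp within one nat. Finally, we show that the adaptive estimator of Maugis-Rabusseau and Michel uses a single variance with probability tending to one, although its variances are free. It can be refitted to have bounded entropy at the same rate of convergence.

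## 1. Introduction

Model-based clustering fits a finite mixture and sends each observation to the component of largest posterior probability (the MAP rule). Maugis-Rabusseau and Michel (2011), cited below as [MM], proved that a penalized maximum likelihood Gaussian mixture estimates Hölder densities adaptively, at the minimax Hellinger rate up to a logarithmic factor. They offer this as support for the resulting clustering. Yet components must overlap in order to add up to a smooth function, and overlap blurs the labels. We therefore ask how well separated the components of an accurate mixture can be.

Let $\phi(x)=e^{-\pi|x|^2}$ on $\mathbb R^d$ and $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$. With the convention $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, we have $\hat\phi=\phi$. A *mixture* is a finite sum
$$g=\sum_u g_u,\qquad g_u=p_u\,\phi_{\sigma_u}(\cdot-\mu_u),\qquad p_u>0,\quad\sum_up_u=1 .$$
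We call $\sigma_u$ the *scale* of component $u$. Let $(Z,X)$ be a label and an observation drawn from $g$. The posterior probabilities are $\tau_u=g_u/g$. The classification entropy and the success probability of the MAP rule are
$$\operatorname{Ent}(g)=H(Z\mid X)=\sum_u\int g_u\ln\frac g{g_u},\qquad \operatorname{Acc}(g)=\int\max_ug_u .$$
Write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2/\sqrt2$. For a density $s$ and $1\le J\le\infty$, we study
$$\mathcal E_J(s,\varepsilon)=\inf\operatorname{Ent}(g),\qquad\mathcal A_J(s,\varepsilon)=\sup\operatorname{Acc}(g),$$
where $g$ ranges over the mixtures with at most $J$ distinct variances and $d_H(s,g)\le\varepsilon$. The number of components is unrestricted.

The quantity $\operatorname{Ent}$ is the population version of the entropy term in the ICL criterion (Biernacki, Celeux and Govaert, 2000). It is well known in practice that likelihood criteria add overlapping components when the density is not a finite Gaussian mixture (Baudry et al., 2010). Baudry (2015) and Dumont (2022) study criteria that penalize the overlap, without requiring the fitted density to approach $s$. The approximation theory of mixtures, on the other hand, counts components (Kruijer, Rousseau and van der Vaart, 2010; Ma, Wu and Yang, 2024). We know of no earlier lower bound on the overlap that a given accuracy forces.

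Several of our tools come from elsewhere. Gaussians on a lattice of mesh about $\sigma/\sqrt{\ln(1/\varepsilon)}$ add up to a constant within relative error $\varepsilon$. This fact underlies the smoothing parameter of Micciancio and Regev (2007), and Naulet and Rousseau (2016) use such meshes for mixtures. Our construction by successive layers is akin to the greedy rejection sampling of Harsha et al. (2010). The constants are identified through the method of Cohn and Elkies (2003) and a theorem of Siegel (1935).

To analyse the estimator of [MM], we count the atoms of a nonparametric maximum likelihood estimator (NPMLE). We use Jensen's formula, as Polyanskiy and Wu (2020) do, and we split the gradient function into a noise term and an estimation error, as Han, Shen and Wu (2026) do for a fixed variance. At scale $\sigma\to0$, the bound of Polyanskiy and Wu is of order $\sigma^{-2}\ln n$. We need, and prove, a bound of order $\sigma^{-1}\ln n$.

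Section 2 states the results. The constructions are in Section 3, the lower bounds in Section 4, and the statistical results in Section 5. Two appendices treat cubature formulas and the NPMLE.

## 2. Main results

We write $\ln_0x=x$ and $\ln_{k+1}x=\ln(\ln_kx)$, and $\ln^*x$ is the least $k$ with $\ln_kx\le1$. The closed ball of radius $r$ centered at $0$ is $\mathbb B(r)$, and $v_d=\operatorname{vol}\mathbb B(1/2)$.

### 2.1. Densities of exact regularity

A lower bound needs some assumption, since $s$ could itself be Gaussian. Let
$$E_s(T)=\inf\{\|s-b\|_1:\ b\in L^1,\ \operatorname{supp}\hat b\subset\mathbb B(T)\}.$$
We say that $s$ has **exact regularity** $\beta>0$ if $E_s(T)=T^{-\beta+o(1)}$ as $T\to\infty$.

**Remark 1.** Densities in the classes $\mathcal H(\beta,\mathcal P)$ of [MM] satisfy $E_s(T)\le T^{-\beta+o(1)}$, by their Theorem 2, Pinsker's inequality and (7) below. For them, the assumption says that $s$ is not smoother than its class. An example is obtained by adding to $\pi^{-1/2}e^{-x^2}$ a small multiple of $\chi(x)\sum_{j\ge1}j^{-2}2^{-j\beta}\cos(2\pi2^jx)$, with $\chi$ a smooth bump, and normalizing. The lower bound on $E_s$ follows from $E_s(T)\ge\sup_{|\xi|>T}|\hat s(\xi)|$.

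### 2.2. A packing constant

A *cubature of strength $t$* is a finitely supported probability measure $\nu=\sum_a\nu_a\delta_a$ on $\mathbb R^d/\mathbb Z^d$ such that $\hat\nu(k)=0$ for all $k\in\mathbb Z^d$ with $0<|k|<t$. For instance, $\delta_0$ has strength 1. With $H$ denoting Shannon entropy, set
$$\rho_d=\sup\{t^de^{-H(\nu)}:\ t>0,\ \nu\text{ a cubature of strength }t\}.$$

**Proposition 1.** *Let $\gamma_d$ be Hermite's constant. Let $f$ be a real Schwartz function with $f(x)\le0$ for $|x|\ge1$, $\hat f\ge0$ and $\hat f(0)>0$. Then*
$$\gamma_d^{d/2}\le\rho_d\le f(0)/\hat f(0).$$
*In particular $\rho_d$ is finite, and $\rho_1=1$, $\rho_8=2^4$, $\rho_{24}=2^{24}$.*

Thus $v_d\rho_d$ lies between the best lattice packing density and the Cohn–Elkies bound.

### 2.3. A fixed number of variances

**Theorem 1.** *If $s$ has an exact regularity and $J<\infty$, then as $\varepsilon\to0$,*
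$$\mathcal E_J(s,\varepsilon)=\frac d2\ln_{2J}\frac1\varepsilon+\frac d2\ln\frac e\pi-\ln\rho_d+o(1).$$
*The upper bound holds for every density.*

Each additional variance buys exactly two logarithms. The constant depends neither on $J$ nor on $s$.

**Theorem 2.** *If $s$ has an exact regularity, then as $\varepsilon\to0$,*
$$\mathcal A_1(s,\varepsilon)\sim2^d\,\Gamma(1+d/2)\,\big(\ln(1/\varepsilon)\big)^{-d/2}.$$
*For every density $s$, $\liminf_{\varepsilon\to0}\mathcal A_2(s,\varepsilon)\ge0.72^d$.*

*Sketch of the proofs.* Take the smallest scale as the unit of length. Accuracy $\varepsilon$ determines the posterior law of the center up to frequency $\sqrt{\ln(1/\varepsilon)/\pi}$. This law is therefore locally a cubature, which bounds its atoms and its entropy. In a mixture of small entropy, the components of smallest scale then have total weight at most about $1/\ln_2(1/\varepsilon)$. They can be deleted and the argument repeated. Conversely, each layer of our construction fills the ripples left by the previous one.

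### 2.4. Free variances

**Theorem 3.**

1. *For each $\eta>0$ there is $C=C(d,\eta)$ such that, for every density $s$ and every $\varepsilon\in(0,1)$,*
$$\mathcal E_J(s,\varepsilon)\le\frac d2+1+\eta\qquad\text{whenever}\quad J\ge\tfrac12\ln^*(1/\varepsilon)+C.$$
*In particular $\mathcal E_\infty(s,\varepsilon)\le d/2+1$.*
2. *If $s$ has an exact regularity, then $\mathcal E_J(s,\varepsilon)<A$ implies $J\ge\frac12\ln^*(1/\varepsilon)-C(s,A)$.*
3. *If $s$ is uniform on the unit cube, then $\lim_{\varepsilon\to0}\mathcal E_\infty(s,\varepsilon)\ge d/2$.*

**Remark 2.** By the triangle inequality, part 3 gives a limit of at least $d/2-\eta$ for every density close enough to the uniform one. Smoothness alone therefore cannot improve part 1 by more than one nat.

### 2.5. Adaptive density estimation

Let $d=1$. We recall the setting of [MM, Section 2.4] in our normalization. For $2\le m\le n$, the model $\mathcal S_m$ consists of the mixtures with at most $m$ components, means in $[-\bar\mu(m),\bar\mu(m)]$, and scales between $\sigma(m)$ and a fixed constant. Here
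$$\sigma(m)=\sqrt\pi\,a\,m^{-1}(\ln m)^{3/2},\qquad\bar\mu(m)=\tilde G\,\big|\ln(\sigma(m)/\sqrt\pi)\big|^{1/2},$$
with constants $a>1$ and $\tilde G^2\ge4(6\bar\beta+4)$. The estimator $\hat s_{\hat m}$ maximizes the likelihood over a model selected by penalization. Theorem 4 of [MM] states that, for $\beta\in[\underline\beta,\bar\beta]$ and $s\in\mathcal H_\beta:=\mathcal H(\beta,\mathcal P(\underline\beta,\bar\beta))$,
$$\mathbb E\,d_H^2(s,\hat s_{\hat m})\le C(\ln n)^{5\beta/(2\beta+1)}n^{-2\beta/(2\beta+1)}.\tag{1}$$
Besides (1), we use two properties of $s\in\mathcal H_\beta$. First, $0<s(x)\le Ce^{-x^2}$. Second, if $r$ is the largest integer less than $\beta$, then $(\ln s)^{(r)}$ is locally $(\beta-r)$-Hölder, with a constant that grows polynomially in $x$.

The variances in $\mathcal S_m$ are free, but maximum likelihood does not use this freedom.

**Theorem 4.** *Let $s\in\mathcal H_\beta$ have exact regularity $\beta$, and let $\eta>0$. With probability tending to one, all components of $\hat s_{\hat m}$ have scale $\sigma(\hat m)$, and*
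$$\operatorname{Ent}(\hat s_{\hat m})\ge\frac12\ln\frac{e\beta\ln n}{\pi(2\beta+1)}-\eta,\qquad\operatorname{Acc}(\hat s_{\hat m})\le(1+\eta)\sqrt{\frac{\pi(2\beta+1)}{\beta\ln n}}.$$

**Theorem 5.** *Let $\eta>0$. For large $n$, one can construct from $\hat s_{\hat m}$ a mixture $\tilde s$ with at most $J$ variances and at most $\hat m(\ln n)^{4J+5}$ components, which satisfies (1) with a larger constant and has any chosen one of the following properties:*

1. *$J\ge2$ is fixed and $\operatorname{Ent}(\tilde s)\le\frac12\ln_{2J}n+\frac12\ln(e/\pi)+\eta$;*
2. *$J=2$ and $\operatorname{Acc}(\tilde s)\ge0.72$;*
3. *$J\le\frac12\ln^*n+O(1)$ and $\operatorname{Ent}(\tilde s)\le\frac32+\eta$.*

*Among estimators converging at a polynomial rate to a density of exact regularity, the entropy in 1 is optimal up to $\eta+o(1)$, and the number of variances in 3 is optimal up to $O(1)$.*

## 3. Proof of the approximation results

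We use the formula $\sum_u\int g_u\ln(g/g_u)$ also for unnormalized and countable sums. It is homogeneous of degree one, and it decreases when components are deleted.

### 3.1. A construction by layers

Fix a cubature $\nu$ of strength $t$ and a number $h_0\ge1$. In this subsection, constants and $o(1)$ terms (as $\varepsilon\to0$) depend only on $d,\nu,t,h_0$. Define
$$\theta(h)=\sum_{k\ne0}|\hat\nu(k)|\,\phi(k/h),\qquad c(h)=H(\nu)-d\ln h+\ln(1+\theta(h)),\qquad h(L)=t\sqrt{\frac{\pi}{\ln(L\ln L)}}.$$
Since $\phi(k/h(L))=(L\ln L)^{-|k|^2/t^2}$, we have as $L\to\infty$
$$\theta(h(L))=O\Big(\frac1{L\ln L}\Big),\qquad c(h(L))=\frac d2\ln\frac{\ln L}\pi-\ln\big(t^de^{-H(\nu)}\big)+o(1).\tag{2}$$

**Proposition 2.** *Let $\varepsilon$ be small, $1\le J\le\ln(1/\varepsilon)$, $h_J=h(1/\varepsilon)$ and $h_1,\dots,h_{J-1}\in[h_J,h_0]$. Let $g^\circ$ be a mixture with means in $\mathbb B(K)$ and scales in $[\sigma_0,K]$, where $\sigma_0\le1$ and $K\ge\max(\ln\frac1\varepsilon,\ln\frac1{\sigma_0})$.*

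*Then there is a mixture $g$ with at most $J$ variances and at most $\sigma_0^{-d}K^{d(4J+5)}$ components such that $d_H(g,g^\circ)\le\varepsilon/2$ and*
$$\operatorname{Ent}(g)\le\frac d2+\sum_{j=1}^J(m_{j-1}-m_j)\,c(h_j)+m_1\ln\frac e{m_1}+o(1).\tag{3}$$
*Here $1=m_0\ge m_1\ge\dots\ge m_J=0$ and*
$$m_j\le m_{j-1}\Big(\frac{\theta(h_j)}{1+\theta(h_j)}+\frac2{\ln(1/\varepsilon)}\Big).\tag{4}$$

*Proof.* Put $\varsigma_j=\sigma_0K^{-4j}$ and $\varsigma=\varsigma_J$.

**Starting function.** Let $g^-$ be $g^\circ$ with each squared scale reduced by $\varsigma^2$, so that $\phi_\varsigma*g^-=g^\circ$. Let $\ell$ be the density proportional to $e^{-|x|}$, and set $f_0=(1-\varepsilon^3)g^-+\varepsilon^3\ell$.

Consider a Gaussian $\phi_\tau(\cdot-\mu)$ occurring in $g^-$, and let $z=|x-\mu|/\tau$. Its gradient has norm $2\pi z\tau^{-1}\phi_\tau(x-\mu)$. If $z\le K$, this is at most $4\pi K\sigma_0^{-1}\phi_\tau(x-\mu)$. If $z>K$, it is at most $\varepsilon^3\ell(x)$, because $|x|\le K+z^2$, $\tau\ge e^{-K}/2$ and $\varepsilon\ge e^{-K}$. Hence $\ln f_0$ is $K^2/\varsigma_0$-Lipschitz.

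**The layers.** Let $\Gamma_j$ put mass $\nu_a(h_j\varsigma_j)^d$ at $h_j\varsigma_j(a+k)$, for each node $a$ of $\nu$ and each $k\in\mathbb Z^d$. Poisson summation gives $|\phi_{\varsigma_j}*\Gamma_j-1|\le\theta(h_j)$. Also, $\Gamma_j$ gives mass $O(\varsigma_j^d)$ to each cube of side $\varsigma_j$.

Suppose that $\ln f_{j-1}$ is Lipschitz with constant $K^2/\varsigma_{j-1}=K^{-2}/\varsigma_j$. Then
$$\phi_{\varsigma_j}*(f_{j-1}\Gamma_j)\le\big(1+\theta(h_j)+O(K^{-2})\big)f_{j-1},\qquad|\nabla\phi_{\varsigma_j}*(f_{j-1}\Gamma_j)|\le Cf_{j-1}/\varsigma_j.\tag{5}$$
Moreover, the atoms of $f_{j-1}\Gamma_j$ that come from the node $a$ have total mass $\nu_a(1+O(K^{-2}))\int f_{j-1}$. For $j<J$, define
$$q_j=\frac{1-1/K}{1+\theta(h_j)},\qquad f_j=f_{j-1}-q_j\,\phi_{\varsigma_j}*(f_{j-1}\Gamma_j).$$
By (5), $f_j\ge f_{j-1}/(2K)$ and $|\nabla f_j|\le Cf_{j-1}/\varsigma_j$. So $\ln f_j$ is $K^2/\varsigma_j$-Lipschitz, and the induction continues. Set $q_J=1$, $f_J=0$ and $m_j=\int f_j$. The estimate on the masses gives (4).

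Now consider the countable sum of Gaussians
$$\bar g=\sum_{j<J}q_j\,\phi_\varsigma*\phi_{\varsigma_j}*(f_{j-1}\Gamma_j)+\phi_\varsigma*(f_{J-1}\Gamma_J)=\phi_\varsigma*(f_0-f_{J-1})+\phi_\varsigma*(f_{J-1}\Gamma_J).$$
Its $j$th layer has scale $(1+o(1))\varsigma_j$ and weight $(1+O(K^{-2}))(m_{j-1}-m_j)$. By (5) and the Lipschitz bounds, $\bar g\le(1+o(1))f_0$.

**Accuracy.** The function $f_{J-1}-\varepsilon^3\ell$ is the difference of two nonnegative combinations of Gaussians. Both are bounded by $f_0$, and all their scales $\tau$ are at least $K^4\varsigma/2$. We have
$$\phi_\varsigma(x-y)\,\phi_\tau(y-\mu)=(\phi_\varsigma*\phi_\tau)(x-\mu)\,\phi_{\varsigma'}(y-y_0),$$
where $y_0$ does not depend on $y$ and $\varsigma'^2=\varsigma^2\tau^2/(\varsigma^2+\tau^2)\ge(1-K^{-2})\varsigma^2$. The computation leading to (2) gives $\phi_{\varsigma'}*\Gamma_J=1+o(\varepsilon)$ uniformly. So integrating in $y$ against $\Gamma_J$, instead of Lebesgue measure, causes a relative error $o(\varepsilon)$. It follows that
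$$|\bar g-g^\circ|\le o(\varepsilon)\,g^\circ+C\varepsilon^3\ell,\qquad\text{hence}\qquad\|\sqrt{\bar g}-\sqrt{g^\circ}\|_2=o(\varepsilon).$$
Delete the components centered outside $\mathbb B(K^3)$. Their total weight is at most $2J\int_{|x|>K^3-1}f_0=o(\varepsilon^2)$. Normalize by a factor $1+o(\varepsilon)$ to obtain $g$. Then $d_H(g,g^\circ)=o(\varepsilon)$. The bound on the number of components follows from $1/h_j=O(\sqrt K)$ and $J\le K$.

**Entropy.** A component $\bar g_u$ of layer $j$, centered at $\mu_u$ and coming from the node $a$, has weight $\pi_u=q_jf_{j-1}(\mu_u)\nu_a(h_j\varsigma_j)^d$. The differential entropy of $\phi_\tau$ is $d/2+d\ln\tau$. Since $\bar g\le(1+o(1))f_0$,
$$\int\bar g_u\ln\frac{\bar g}{\bar g_u}\le\pi_u\Big(\frac d2-\ln(q_j\nu_ah_j^d)+\ln\frac{f_0}{f_{j-1}}(\mu_u)+o(1)\Big).\tag{6}$$
Summed over $u$, the first two terms give the first two terms of (3), up to $o(1)$. Here we use $c(h_j)=O(\ln_2\frac1\varepsilon)$.

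By the Lipschitz bounds, we may replace $\ln(f_0/f_{j-1})(\mu_u)$ by its average under $\phi_{\varsigma_j}(\cdot-\mu_u)$, with error $O(K^{-2})$. Put $r_j=f_j/f_0$, which decreases in $j$ from $r_0=1$. Up to $o(1)$, and using (5) for the last layer, the third term sums to at most
$$\int f_0\sum_{j=2}^J(r_{j-1}-r_j)\ln\frac1{r_{j-1}}\le\int f_0\int_0^{r_1}\ln\frac1r\,dr=\int f_0\,r_1\ln\frac e{r_1}\le m_1\ln\frac e{m_1}.$$
The last step is Jensen's inequality. Deleting components decreases the entropy, and the normalization changes it by $o(1)$. ∎

### 3.2. The constructions for Theorems 1, 2 and 3

Mixtures are dense in $L^1$ among densities. So we can choose $g^\circ$ with $d_H(s,g^\circ)\le\varepsilon/2$, and then $\sigma_0$ and $K$ to suit it.

**Theorem 1.** Let $L_j=\ln_{2(J-j)}(1/\varepsilon)$ and $h_j=h(L_j)$. For $1\le j<J$, (2) and (4) give $m_j=o(1/L_j)$ and $c(h_{j+1})=O(\ln_2L_{j+1})=O(L_j)$. Hence (3) reduces to
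$$\operatorname{Ent}(g)\le\frac d2+c(h_1)+o(1)=\frac d2\ln_{2J}\frac1\varepsilon+\frac d2\ln\frac e\pi-\ln\big(t^de^{-H(\nu)}\big)+o(1).$$
Optimizing over $\nu$ gives the upper bound.

**Theorem 2.** Take $J=1$ and the cubature of Lemma 6 in Appendix A, which has a node of weight at least $w=v_d^{-1}(t+\sqrt d)^{-d}$. Each $x\in\mathbb B(K^3-1)$ is within $\sqrt d\,h_1\varsigma=o(\varsigma)$ of a center coming from that node. Thus $\max_ug_u(x)\ge(1-o(1))\,wh_1^df_0(x)$, and
$$\operatorname{Acc}(g)\ge(1-o(1))\,wt^d\big(\pi/\ln(1/\varepsilon)\big)^{d/2}.$$
Let $t\to\infty$, and note that $\pi^{d/2}/v_d=2^d\Gamma(1+d/2)$.

For $J=2$, take $\nu=\delta_0$ and $h_1=1$. The first layer has weight at least $(\sum_{k\in\mathbb Z}e^{-\pi k^2})^{-d}-o(1)$. The rule that selects the nearest center of that layer succeeds with probability at least $b^d-o(1)$, where
$$b=\int_{-1/2}^{1/2}e^{-\pi x^2}dx\Big/\sum_{k\in\mathbb Z}e^{-\pi k^2}=0.727\ldots$$
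The MAP rule does at least as well.

**Theorem 3, part 1.** Take $\nu=\delta_0$ and $t=1$. Poisson summation gives $c(h)=\ln\sum_k\phi(hk)$, so we can fix $h_0$ with $c(h_0)\le\eta/3$. Use the period $h_0$ for the first $J_0$ layers. They contribute at most $\eta/3$ to the sum in (3). By (4), $m_{J_0}\le q^{J_0}$ for a fixed $q<1$.

Fix $L_1$ such that $h(L)\le1$ and $\theta(h(L))\le1/4$ for $L\ge L_1$. Let $L_{i+1}=\min(\exp\exp L_i,1/\varepsilon)$, stopping when $1/\varepsilon$ is reached. This takes at most $\frac12\ln^*(1/\varepsilon)+O(1)$ steps. Give layer $J_0+i$ the period $h(L_i)$. By (2) and (4), for $i\ge1$,
$$m_{J_0+i}\le2^{-i}m_{J_0},\qquad m_{J_0+i}\,c(h(L_{i+1}))\le Cm_{J_0+i-1}.$$
These layers therefore contribute $O(m_{J_0})$, which is at most $\eta/3$ for a large fixed $J_0$. Finally $m_1\ln(e/m_1)\le1$. This proves the claim for small $\varepsilon$. The other values follow by monotonicity, after enlarging $C$. ∎

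## 4. Proof of the lower bounds

We have $\|s-g\|_1\le3d_H(s,g)$, and the claims are unaffected when $\varepsilon$ is replaced by $3\varepsilon$. So we only assume $\|s-g\|_1\le\varepsilon$. Until Section 4.3, $s$ has exact regularity $\beta$, and all estimates are uniform in $g$.

### 4.1. The posterior law of the center

Let $\sigma$ be the smallest scale of $g$. Then $g=\phi_\sigma*Q$ for a probability measure $Q$, in which the components of scale $\sigma$ appear as atoms and the others as Gaussians.

**Lemma 1.** *As $\varepsilon\to0$, $\sigma\le\varepsilon^{1/\beta-o(1)}$.*

*Proof.* A smooth truncation of $\hat\phi_\sigma$ shows that, for every $k$,
$$E_s(T)\le\|s-g\|_1+C_k(\sigma T)^{-k}.\tag{7}$$
For $T=\varepsilon^{-(1-\delta)/\beta}$ and small $\varepsilon$, the left side is at least $2\varepsilon$. So $\sigma\le T^{-1}(C_k/\varepsilon)^{1/k}$. Both $\delta\in(0,1)$ and $k$ are arbitrary. ∎

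For a random vector $W$, define
$$\Delta_R(W)=\int_{\mathbb B(R)}\big|\mathbb Ee^{-2\pi i\xi\cdot W}-\phi(\xi)\big|\,d\xi .$$
Let $W_x=(x-M)/\sigma$, where $M$ has the posterior law $\phi_\sigma(x-\mu)\,Q(d\mu)/g(x)$.

**Lemma 2.** *Let $0<\alpha<1$ and $R=\alpha\sqrt{\ln(1/\varepsilon)/\pi}$. There is $c>0$ such that, for small $\varepsilon$, $\Delta_R(W_x)\le\varepsilon^c$ outside a set of $g$-probability at most $\varepsilon^c$.*

*Proof.* Choose $\delta>0$ with $\alpha^2(1+2\delta)^2<1-3\delta$. There is a function $b$ with spectrum in $\mathbb B(\varepsilon^{-(1-\delta)/\beta})$ and $\|g-b\|_1\le\varepsilon^{1-2\delta}$. Dilate so that $\sigma=1$. By Lemma 1, the spectrum of $b$ now lies in $\mathbb B(T)$ with $T=\varepsilon^{\delta/(2\beta)}$.

Fix $|\xi|\le R$ and let $F_\xi(x)=g(x)\big(\mathbb Ee^{-2\pi i\xi\cdot W_x}-\phi(\xi)\big)$. Its Fourier transform at $\zeta$ is
$$\big(\phi(\zeta+\xi)-\phi(\xi)\phi(\zeta)\big)\hat Q(\zeta)=\psi_\xi(\zeta)\,\hat g(\zeta),\qquad\psi_\xi(\zeta)=\phi(\xi)\big(e^{-2\pi\zeta\cdot\xi}-1\big).$$
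Let $\chi$ be smooth, equal to 1 on $\mathbb B(1+\delta)$ and supported in $\mathbb B(1+2\delta)$. Then
$$\hat F_\xi=\big[(1-\chi(\cdot/R))\,\psi_\xi\,\phi\big]\hat Q+\big[\chi(\cdot/R)\,\psi_\xi\big](\hat g-\hat b)+\big[\chi(\cdot/T)\,\psi_\xi\big]\hat b .$$
The $L^1$ norm of the inverse Fourier transform of a multiplier is invariant under dilations. It is also at most a constant times the sum of the $L^2$ norms of the derivatives of the multiplier of order at most $d$. For the three brackets this gives, respectively,
$$R^Ce^{-\pi\delta^2R^2},\qquad R^Ce^{\pi(1+2\delta)^2R^2},\qquad CTR .$$
The second bound uses $|\psi_\xi(\zeta)|\le2e^{\pi|\zeta|^2}$, and the third follows after dilating by $T$. Hence $\|F_\xi\|_1$ is at most a fixed positive power of $\varepsilon$. Integrate over $\xi\in\mathbb B(R)$ and apply Markov's inequality. ∎

**Lemma 3.**

1. *Every atom of the law of a random vector $W$ has mass at most $(1+\Delta_R(W))/(v_dR^d)$.*
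2. *If $W$ takes finitely many values, then, as $R\to\infty$ and $\Delta_R(W)\to0$,*
$$H(W)\ge d\ln R+\frac d2-\ln\rho_d-o(1).$$

*Proof.* Part 1 is a form of Esseen's concentration inequality. Let $F=|\widehat{\mathbf 1_{\mathbb B(R/2)}}|^2$. Then $F(0)=(v_dR^d)^2$, while $\hat F$ is supported in $\mathbb B(R)$ and bounded by $v_dR^d$. Thus
$$F(0)\,\mathbb P(W=z)\le\mathbb EF(W-z)\le v_dR^d\big(1+\Delta_R(W)\big).$$

For part 2, argue along a sequence, and write $\mathfrak h$ for differential entropy. Fix $\eta>0$. Let $\omega=\mathbf 1_{[0,1]^d}*\omega_0$, where $\omega_0$ is a Schwartz probability density with compact spectrum. By contracting $\omega_0$ and using dominated convergence, we may assume $\mathfrak h(\omega)\le\eta$. The transform $\hat\omega$ is supported in some ball $\mathbb B(t_0)$ and vanishes on $\mathbb Z^d\setminus\{0\}$.

Fix $t>0$ and put $a=(t+t_0)/R$. Let $Y=W+aU$, with $U\sim\omega$ independent of $W$. For $k\in\mathbb Z^d$ with $|k|<t$, Fourier inversion gives
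$$p_k(y):=a^{-d}\,\mathbb E\Big[\omega\Big(\frac{y-W}a\Big)e^{2\pi ik\cdot(y-W)/a}\Big]=\int_{\mathbb B(R)}\hat\omega(a\xi-k)\,\mathbb E\big[e^{-2\pi i\xi\cdot W}\big]e^{2\pi i\xi\cdot y}d\xi .$$
This converges to $\hat\omega(-k)\phi(y)$, uniformly in $y$. So the density $p_0$ of $Y$ tends uniformly to $\phi$, and $p_k\to0$ for $k\ne0$.

The ratio $|p_k(y)|/p_0(y)$ is the modulus of the $k$th Fourier coefficient of the law of $W/a$ modulo $\mathbb Z^d$, given $Y=y$. Lemma 5 in Appendix A and Fatou's lemma therefore give
$$\liminf H(W\mid Y)\ge d\ln t-\ln\rho_d .$$
Since $\|p_0\|_\infty\to1$, Fatou's lemma applied to $p_0\ln(\|p_0\|_\infty/p_0)$ gives $\liminf\mathfrak h(Y)\ge d/2$. Finally,
$$H(W)=H(W\mid Y)+\mathfrak h(Y)-\mathfrak h(\omega)-d\ln a .$$
Hence $\liminf(H(W)-d\ln R)\ge\frac d2-\ln\rho_d+d\ln\frac t{t+t_0}-\eta$. Let $t\to\infty$, then $\eta\to0$. ∎

### 4.2. End of the proofs of Theorems 1 and 2, and part 2 of Theorem 3

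**One variance.** For $J=1$, the law of $W_x$ is the image of the posterior law of the label. Thus $H(Z\mid X=x)\ge H(W_x)$, and each $\tau_u(x)$ is at most the mass of an atom of that law. Lemmas 2 and 3 give
$$\operatorname{Ent}(g)\ge(1-\varepsilon^c)\Big(d\ln R+\frac d2-\ln\rho_d-o(1)\Big),\qquad\operatorname{Acc}(g)\le\varepsilon^c+\frac{1+\varepsilon^c}{v_dR^d}.$$
Letting $\alpha\to1$ completes Theorem 2, and Theorem 1 for $J=1$.

**Lemma 4.** *For small $\varepsilon$, and for any number of variances, the total weight $w$ of the components of smallest scale satisfies*
$$w\le\frac{3\operatorname{Ent}(g)+1}{\ln_2(1/\varepsilon)}.$$

*Proof.* For such a component, $\tau_u(x)$ is still at most the mass of an atom of the law of $W_x$. Apply Lemmas 2 and 3 with $\alpha=1/2$. Outside a set of $g$-probability $\varepsilon^c$, all these components satisfy $\ln(1/\tau_u(x))\ge\frac13\ln_2(1/\varepsilon)$. So $\operatorname{Ent}(g)\ge\frac13(w-\varepsilon^c)\ln_2(1/\varepsilon)$. ∎

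**Induction on $J$.** Let $J\ge2$. We may assume $\operatorname{Ent}(g)\le d\ln_4(1/\varepsilon)$, since otherwise there is nothing to prove. Delete the components of smallest scale and normalize. By Lemma 4, the resulting mixture $g'$, which has at most $J-1$ variances, satisfies
$$\|s-g'\|_1\le\varepsilon+2w\le\varepsilon':=\frac{7d\ln_4(1/\varepsilon)}{\ln_2(1/\varepsilon)},\qquad\operatorname{Ent}(g')\le\frac{\operatorname{Ent}(g)}{1-w}=\operatorname{Ent}(g)+o(1).$$
Since $\ln(1/\varepsilon')\sim\ln_3(1/\varepsilon)$, we have $\ln_{2J-2}(1/\varepsilon')=\ln_{2J}(1/\varepsilon)+o(1)$. The lower bound for $J-1$ therefore implies the one for $J$. This proves Theorem 1. ∎

**Theorem 3, part 2.** Let $\operatorname{Ent}(g)\le A$. Let $w_k$ be the total weight of the $k$ smallest scales, and put $\varepsilon_k=\varepsilon+2w_k$. If $\varepsilon_k\le1$, deleting these scales and normalizing gives a mixture within $\varepsilon_k$ of $s$, with entropy at most $2A$. By Lemma 4,
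$$\varepsilon_{k+1}\le C_A/\ln_2(1/\varepsilon_k)$$
as long as $\varepsilon_k$ is below a threshold $\varepsilon_*(s,A)$. Put $y_k=2C_A/\varepsilon_k$. After decreasing $\varepsilon_*$, we get $y_{k+1}\ge\ln_2y_k$, hence $\ln^*y_{k+1}\ge\ln^*y_k-2$. The threshold is exceeded after at most $J$ steps, since all the weight is then gone. Therefore $\ln^*(1/\varepsilon)\le2J+O(1)$. ∎

### 4.3. Part 3 of Theorem 3

Let $s$ be uniform on the unit cube, and fix $\eta\in(0,1)$. If $\|g_u\|_\infty>1+\eta$, then
$$\int(g_u-1)_+\ge p_u\int\big(\phi-(1+\eta)^{-1}\big)_+ .$$
Since $\sum_u(g_u-1)_+\le(g-1)_+\le|g-s|$, such components have total weight $O(\varepsilon)$. Also $g\le|g-s|/\eta$ on $\{g<1-\eta\}$. So, outside an event of probability $O(\varepsilon)$,
$$-\ln\tau_Z(X)\ge\frac{\pi|X-\mu_Z|^2}{\sigma_Z^2}-\ln\frac{1+\eta}{1-\eta}.$$
The left side is always nonnegative. The first term on the right has a fixed law with mean $d/2$. Take expectations, and let $\varepsilon\to0$, then $\eta\to0$. ∎

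## 5. Proof of Theorems 4 and 5

We use the following facts (Lindsay, 1983; Lindsay and Roeder, 1993). For $d=1$ and given $\sigma$, the likelihood of $\phi_\sigma*Q$ has a unique maximizer $Q_\sigma$ among all probability measures $Q$. This NPMLE is finitely supported in the convex hull of the data. It satisfies
$$\frac1n\sum_{i=1}^n\frac{\phi_\sigma(X_i-\mu)}{(\phi_\sigma*Q_\sigma)(X_i)}\le1\qquad\text{for all }\mu,\tag{8}$$
with equality at its atoms. Appendix B proves the next result.

**Proposition 3.** *Let $s\in\mathcal H_\beta$ and $\delta_n\to0$. Uniformly for $n^{-1}\le\sigma\le n^{-1/(2\beta+1)+\delta_n}$, with probability $1-O(n^{-2})$, the measure $Q_\sigma$ has at most $C\sigma^{-1}\ln n$ atoms, all in $[-2\sqrt{\ln n},2\sqrt{\ln n}]$.*

*Proof of Theorem 4.* By (1) and Markov's inequality, $d_H(s,\hat s_{\hat m})\le\varepsilon_n:=n^{-\beta/(2\beta+1)}(\ln n)^2$ with probability tending to one. Lemma 1 then places $\sigma(\hat m)$ in the range of Proposition 3, for a deterministic sequence $\delta_n$. By a union bound, the conclusion of that proposition holds, with probability tending to one, for all $m\le n$ with $\sigma(m)$ in this range.

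For these $m$, we have $\sigma(m)^{-1}\ln n=O(m/\sqrt{\ln n})=o(m)$ and $\bar\mu(m)^2\ge(12-o(1))\ln n$. So $\phi_{\sigma(m)}*Q_{\sigma(m)}$ belongs to $\mathcal S_m$.

Every element of $\mathcal S_m$ has the form $\phi_{\sigma(m)}*Q$, and $Q$ has a continuous part unless all scales equal $\sigma(m)$. By uniqueness of the NPMLE, every maximizer over $\mathcal S_m$ has all its scales equal to $\sigma(m)$. Apply Theorems 1 and 2 with $J=1$ and $\varepsilon=\varepsilon_n$. ∎

*Proof of Theorem 5.* Apply Proposition 2 to $g^\circ=\hat s_{\hat m}$, with $\varepsilon=n^{-1/2}$, $\sigma_0=1/\hat m$ and $K=\ln n$. Use the choices of Section 3.2. Since $d_H(\tilde s,\hat s_{\hat m})\le n^{-1/2}$, the bound (1) is preserved. For each $b>0$ and $J\ge2$, we have $\ln_{2J}(n^b)=\ln_{2J}n+o(1)$ and $\ln^*(n^b)=\ln^*n+O(1)$. This gives the three properties. The optimality statements follow from Theorems 1 and 3. ∎

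## 6. Conclusion

A good rate of density estimation says little about the clustering. The estimator of [MM] has a MAP success probability tending to zero, while a mixture within Hellinger distance $n^{-1/2}$ of it has a success probability of at least 0.72. The least achievable entropy is governed by the number of distinct variances, and bounded entropy requires $\frac12\ln^*n+O(1)$ of them.

These results measure the separation of the components. They do not assert that well separated components correspond to subpopulations. We have not determined $\rho_d$ outside dimensions 1, 8 and 24, nor the best universal constant in $[d/2,d/2+1]$. Non-spherical covariances would require a directional notion of regularity.

## Appendix A. Cubatures

*Proof of Proposition 1.* Let $\mathcal L\subset\mathbb Z^d$ be a lattice of index $N$ whose shortest nonzero vector has length $t$. The uniform law on $\mathcal L^*/\mathbb Z^d$ has strength $t$ and entropy $\ln N$. Rounding a basis of a large multiple of an optimal lattice makes $t^d/N$ tend to $\gamma_d^{d/2}$.

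Conversely, let $\nu$ have strength $t$. Poisson summation and Jensen's inequality give
$$f(0)\ge\sum_kf(k/t)|\hat\nu(k)|^2=t^d\sum_{a,b}\nu_a\nu_b\sum_{j\in\mathbb Z^d}\hat f\big(t(a-b+j)\big)\ge t^d\hat f(0)\sum_a\nu_a^2\ge t^d\hat f(0)e^{-H(\nu)}.$$
Taking $f=u*u$, with $u$ a smooth even approximation of $\mathbf 1_{\mathbb B(1/2)}$ supported in that ball, yields $\rho_d\le1/v_d$. In particular $\rho_1=1$. Viazovska (2017) and Cohn et al. (2017) constructed admissible functions which, after rescaling, have $f(0)/\hat f(0)=2^4$ for $d=8$ and $2^{24}$ for $d=24$. These values match $\gamma_8=2$ and $\gamma_{24}=4$. ∎

**Lemma 5.** *Let $\nu^{(i)}$ be finitely supported probability measures on the torus whose Fourier coefficients tend to zero for $0<|k|<t$. Then $\liminf H(\nu^{(i)})\ge d\ln t-\ln\rho_d$.*

*Proof.* Write $\nu=\nu^{(i)}$, $P(x)=\sum_{0<|k|<t}\hat\nu(k)e^{2\pi ik\cdot x}$ and $\alpha=\|P\|_\infty\to0$. Let $\upsilon$ be uniform on the grid of mesh $1/M$, for a fixed integer $M>2t$. Then $\nu'=(\nu+(\alpha-P)\upsilon)/(1+\alpha)$ is a cubature of strength $t$. It mixes $\nu$, with weight tending to one, and a law on $M^d$ points. So $d\ln t-\ln\rho_d\le H(\nu')\le H(\nu)+o(1)$. ∎

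**Lemma 6.** *For every $t>0$, some cubature of strength $t$ has a node of weight at least $w=v_d^{-1}(t+\sqrt d)^{-d}$.*

*Proof.* We use Siegel's theorem (Siegel, 1935; see also Gorbachev, 2001): a continuous positive definite function $\Phi$ supported in $\mathbb B(r)$ satisfies $\int\Phi\le v_dr^d\,\Phi(0)$.

Let $P\ge0$ be a trigonometric polynomial with frequencies $|k|<t$. The function
$$\Phi(\xi)=\sum_k\hat P(k)\prod_{i=1}^d(1-|\xi_i-k_i|)_+$$
is positive definite and supported in $\mathbb B(t+\sqrt d)$. It satisfies $\int\Phi=P(0)$ and $\Phi(0)=\int P$. So the functional $P\mapsto\int P-wP(0)$ is nonnegative on such polynomials. By the Riesz extension theorem and Carathéodory's theorem, it is represented by a finitely supported positive measure. Add $w\delta_0$ to that measure. ∎

## Appendix B. The NPMLE at a small scale

### B.1. Deterministic bounds

Fix $x_0$, put $N=n\sigma s(x_0)$, and use the coordinate $(x-x_0)/\sigma$. In this coordinate, let $\Lambda$ put mass $1/N$ at each observation, and let $G$ be the image of $(n/N)Q_\sigma$. Set
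$$g=\phi*G,\qquad\Xi=\Lambda/g,\qquad D=1-\phi*\Xi .$$
By (8), $D\ge0$ on $\mathbb R$, and $D=D'=0$ at the atoms of $G$. Thus $\Xi$ gives mass at most $e^{\pi/4}$ to each unit interval. For each atom $\mu$, the measure $\phi(t-\mu)\,\Xi(dt)$ is a probability with mean $\mu$ and uniformly Gaussian tails. Integrating these probabilities against $G(d\mu)$ gives $\Lambda$. Hence, for every interval $I$,
$$G(I)\le2\Lambda(I+[-C,C]).\tag{9}$$
The function $D$ is entire, and
$$e^{-\pi y^2}D(x+iy)=\int\phi(t-x)\,e^{2\pi iy(t-x)}\,(dt-\Xi(dt)).\tag{10}$$
In particular $|D(x+iy)|\le2e^{\pi y^2}$. Let $Y\ge1$. Jensen's formula on the discs of radii $2Y$ and $4Y$ around $z$ shows that
$$|z|\le Y,\quad|D(z)|\ge e^{-Y^2}\quad\Longrightarrow\quad G\text{ has at most }CY^2\text{ atoms in }[-Y,Y].\tag{11}$$

**Lemma 7.** *A unit interval containing $T-1$ observations contains at most $CT^4$ atoms of $G$.*

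*Proof.* It contains an open interval of length $1/T$ without observations, which we center at $0$. Average (10), at $x=0$, against the triangular density on $y\in[-Y,Y]$. Since $\int\phi\,d\Xi\le1$, the result is
$$\int\Big(\frac{\sin\pi Yt}{\pi Yt}\Big)^2\phi(t)\,(dt-\Xi(dt))\ge\frac cY-\frac{T^2}{Y^2}.$$
For $Y=CT^2$ with $C$ large, this exceeds $e^{-Y^2}$. Apply (11). ∎

Fix $\kappa\in(0,1/6)$ and an integer $j_0$. Put $L=\lceil N^\kappa\rceil$, $q=\lceil5/\kappa\rceil$ and $y=\sqrt{q\ln N}$, and let
$$k_x(t)=\phi(t-x)e^{2\pi iy(t-x)},\qquad I_x=[x-\sqrt{\ln N},x+\sqrt{\ln N}].$$
Let $P$ be a polynomial of degree at most $r$ with $|P|\le2$ on $[-1,1]$, and let $\Upsilon=\Lambda-P\,dt$.

**Lemma 8.** *Suppose that $N$ is large and that the following conditions hold:*

- **(B0)** *$\Lambda([x,x+1])\le e^{|x|}$ for $|x|\ge3L$;*
- **(B1)** *$\big|\Lambda(I)-|I|\big|\le L^{-2}$ for all intervals $I\subset[-4L,4L]$;*
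- **(B2)** *$|\Upsilon(I)|\le L^{1/10}N^{-1/2}$ for all intervals $I\subset[-\ln N,\ln N]$;*
- **(B3)** *$\big|\int_{I_x}k_x\,d\Upsilon\big|\ge L^{-1/10}N^{-1/2}$ for some $x=3j\sqrt{\ln N}$ with $1\le j\le j_0$.*

*Then $G$ has at most $C\ln N$ atoms in $I_0$, where $C$ depends only on $\kappa,j_0,r$.*

*Proof.* **A priori bounds.** By (9), (B0) and (B1), $g(t)\le Ce^{|t|}$ everywhere, and $g$ and each of its derivatives are bounded on $[-3L,3L]$ by constants. For a unit interval $I\subset[-3L,3L]$, we have $\frac12\le\Lambda(I)\le C\sup_Ig$. Atoms at distance more than a large constant from $I$ contribute less than half of this supremum. So the other atoms have total mass bounded below, and $g\ge c$ on $[-3L,3L]$.

**The function $g$ is close to 1.** Let $w=\chi(\cdot/L)$, where $\chi\ge0$ is smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. We have $\phi*w=w+O(L^{-2})$. Taylor's formula also gives $\int w(t)\phi(t-\mu)\,\Xi(dt)=w(\mu)+O(L^{-2})$ at every atom $\mu$. The contributions from outside $[-3L,3L]$ are negligible by Gaussian decay. Hence, up to errors $O(1/L)$,
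$$\int wg=\int w\,dG=\int w\,d\Lambda=\int w,\qquad\int\frac wg=\int w\,d\Xi=\int w\,(1-D)\le\int w .$$
Here $\Lambda$ is exchanged with Lebesgue measure using (B1) and integration by parts. Adding the two relations gives $\int w\,(g-1)^2/g=O(1/L)$. Since all derivatives of $g$ are bounded, the Gagliardo–Nirenberg inequality on unit intervals gives
$$|g-1|+|g'|\le L^{-2/5}\quad\text{on }[-L,L].$$

**A large value of $D$.** Take $x$ from (B3). By (10),
$$e^{-\pi y^2}D(x+iy)=-\int_{I_x}k_x\,d\Upsilon-\int_{I_x}k_x\Big(\frac1g-1\Big)d\Upsilon-\int_{I_x}\frac{k_xP}g\,dt+O(1/N).$$
By (B2) and integration by parts, the second integral is $O(yL^{-3/10}N^{-1/2})$.

In the third integral, replace $1/g$ by $\sum_{j<q}(1-g)^j$ and extend the integration to $\mathbb R$. Both steps cost $O(1/N)$. In each resulting term $\int k_xPg^j$, with $j<q$, shift the contour to $\operatorname{Im}t=b:=y/q$. We have $|g(t+ib)|\le e^{\pi b^2}g(t)$ and $|k_x(t+ib)|=e^{\pi b^2-2\pi yb}\phi(t-x)$. So the term is at most $(\ln N)^Ce^{-\pi y^2/q}=O(1/N)$.

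The first integral therefore dominates, and $|D(x+iy)|\ge1$. Apply (11) with $Y=|x+iy|$. ∎

### B.2. Proof of Proposition 3

Divide the line into cells $[k\sigma,(k+1)\sigma)$. By the tail bound on $s$ and Bernstein's inequality, two events hold with probability $1-O(n^{-3})$:

- all observations, and hence all atoms, lie in $[-2\sqrt{\ln n},2\sqrt{\ln n}]$;
- each cell contains at most twice its expected number of observations plus $(\ln n)^2$.

We consider the $O(\sqrt{\ln n}/\sigma)$ cells that meet this interval, and take $x_0=k\sigma$ for cell $k$.

**Local expansion.** Let $s_0(t)=s(x_0+\sigma t)/s(x_0)$. The derivatives of $\ln s$ up to order $r$, and the Hölder constant, grow polynomially. So, for $\kappa$ small enough in terms of $\beta$,
$$|s_0-1|\le n^{-4\kappa}\ \text{ on }[-9n^\kappa,9n^\kappa],\qquad|s_0-P|\le(\ln n)^C\sigma^\beta\ \text{ on }[-\ln n,\ln n],$$
where $P$ is the Taylor polynomial of $s_0$ of degree $r$. We also take $\kappa<1/(8\beta+8)$.

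Call a cell *dense* if $N\ge(\ln n)^{1/10}$. On the two events above, (B0) holds at every dense cell. Indeed, $\Lambda([x,x+1])\le C(\ln n)^2\le e^{3L}$ for $|x|\le\ln n$, and $\Lambda(\mathbb R)\le n$.

Call a cell *regular* if it is dense and satisfies (B1)–(B3). By Lemma 8, it lies in an interval that has $O(\sqrt{\ln n}/\sigma)$ atoms per unit length. Extract from these intervals a subcover in which each point is covered at most twice. This shows that the regular cells contain $O(\sigma^{-1}\ln n)$ atoms in total.

**The other cells.** Let $n_k$ be the number of observations in cell $k$. Put $V_k=(1+n_k)^4$ if the cell is not regular, and $V_k=0$ otherwise. By Lemma 7, it remains to show that $\sum_kV_k\le\sigma^{-1}\ln n$ with probability $1-O(n^{-2})$. We may replace the sample by a Poisson process of intensity $ns$, at the cost of a factor $O(\sqrt n)$ in the failure probability.

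Consider a dense cell. The expectation of $\Lambda$ is $s_0\,dt$. The bias in (B1) is $O(Ln^{-4\kappa})=o(L^{-2})$. The bias in (B2) is at most $(\ln n)^C\sigma^\beta$, which is $o(L^{1/10}N^{-1/2})$. This is clear if $N\le\sigma^{-\beta}$. Otherwise $L\ge n^c$, while $\sigma^\beta N^{1/2}\le C(n\sigma^{2\beta+1})^{1/2}\le n^{o(1)}$. By Bernstein's maximal inequality, (B1) and (B2) thus fail with probability $O(N^{-A})$ for every $A$.

The $j_0$ integrals in (B3) are independent, and their real parts have variance of order $1/N$. By the Berry–Esseen theorem, each has modulus below $L^{-1/10}N^{-1/2}$ with probability $O(L^{-1/10})$. Given $p\ge2$, we can therefore choose $j_0$ so that a dense cell fails to be regular with probability $O(N^{-8p})$. The Cauchy–Schwarz inequality then gives $\|V_k\|_p=O(1)$. For a cell that is not dense, $\|V_k\|_p=O((\ln n)^{2/5})$ directly.

It follows that $\sum_k\mathbb EV_k=o(\sigma^{-1}\ln n)$. The variables $V_k$ split into $O(n^\kappa)$ families of independent variables. The Marcinkiewicz–Zygmund inequality gives
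$$\Big\|\sum_k(V_k-\mathbb EV_k)\Big\|_p\le Cn^\kappa\sigma^{-1/2}\ln n .$$
So the sum exceeds $\sigma^{-1}\ln n$ with probability $O((n^\kappa\sqrt\sigma)^p)$. This is $O(n^{-3})$ for $p$ large. ∎
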